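# Asymptotically optimal superactivation of quantum capacity by PPT channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** A channel with positive partial transpose (PPT) has zero quantum capacity, yet it can raise the capacity of another channel. We prove a general lower bound on this effect. Any finite-dimensional channel, used with a suitable PPT channel, has quantum capacity at least $\chi-2\log(1+\chi)-1$, where $\chi$ is its Holevo information on Haar-random pure inputs. For the $d$-dimensional erasure and depolarizing channels with noise parameter $0<p<1$, the optimal rate is $(1-p)\log d-O(\log\log d)$, and it is strictly below $(1-p)\log d$ in every dimension. Thus, to leading order in $d$, a forward channel of zero capacity is as useful to the erasure channel as two-way classical communication. It follows that the largest superactivation of an antidegradable channel of input dimension $d$ by a PPT channel is $\frac12\log d-O(\log\log d)$. The PPT channel is finite dimensional throughout, but its dimension is not restricted. It is built from an explicit four-mode Gaussian state.

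## I. Introduction

Two channels of zero quantum capacity can have positive capacity when used together. Smith and Yard [1] found this *superactivation* by pairing a PPT channel with a four-dimensional 50% erasure channel, and obtained a rate slightly above $0.01$. We ask how large the effect can be.

Leung and Matthews [2] formalized the question through forward-Horodecki-assisted (FHA) codes, in which the sender may use any PPT channel for free. These codes form a subclass of the PPT-preserving (PPTp) codes. Wang and Duan [3] introduced a semidefinite programming upper bound $Q_\Gamma$ on the capacities of both classes, and used it to bound the rate of the Smith–Yard pair. For the $d$-dimensional erasure channel with erasure probability $p$, the Rains information gives the better bound $(1-p)\log d$ [4].

The known lower bounds are much smaller. The standard constructions [1], [5], [6] use PPT states close to private states [7]. The erasure channel must then carry a shield that is much larger than the key, while only the key contributes to the rate. Superactivation is also known for Gaussian channels [8], at finite block length [9], and for new kinds of zero-capacity channels [10]. Smith and Smolin [11] reached the rate $\frac12\log d$ with the 50% erasure channel, but their side channel has small capacity and is not PPT. To our knowledge, the leading order of the optimal rate with a PPT side channel was not known.

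We now fix notation. Logarithms are base two, and systems are finite dimensional except for the bosonic modes of Section II. We write $H$ for the von Neumann entropy, $D$ for the relative entropy, and $I(R\rangle B)=-H(R|B)$. For a channel $\mathcal N:A\to B$, let $I_c(\mathcal N)$ be the maximum of $I(R\rangle B)$ over pure inputs on $RA$. The quantum capacity is $Q(\mathcal N)=\sup_n\frac1nI_c(\mathcal N^{\otimes n})$ [12]. A channel is PPT if its Choi matrix is PPT. The FHA capacity is

$$Q^{FHA}(\mathcal N)=\sup_{\mathcal M}Q(\mathcal N\otimes\mathcal M)=\sup_{n,\mathcal M}\frac1nI_c(\mathcal N^{\otimes n}\otimes\mathcal M),\tag{1}$$

where $\mathcal M:S\to V$ ranges over PPT channels. The two expressions agree because tensor powers of PPT channels are PPT and uses of $\mathcal M$ may be left idle.

The output of $\mathcal M$ is PPT across $RA:V$ for every input on $RAS$. Conversely, let $\omega_{RAV}$ be PPT across $RA:V$. On the support of $\omega_{RA}$, the operator $\omega_{RA}^{-1/2}\omega\,\omega_{RA}^{-1/2}$ is the Choi matrix of a PPT channel $\mathcal M$. This channel produces $\omega$ from a purification of $\omega_{RA}$, so

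$$I_c(\mathcal N\otimes\mathcal M)\ge I(R\rangle BV)_{\mathcal N(\omega)}.\tag{2}$$

For $X\ge0$, put $\eta(X)=\operatorname{Tr}X\cdot H(X/\operatorname{Tr}X)$ and $\eta(0)=0$. This function is continuous, nonnegative, homogeneous and concave. Given a state $\rho$ on $A$, let $g=\sqrt\rho\,w$, where $w$ has independent standard complex Gaussian entries. Then $\mathbb E\,gg^\dagger=\rho$. For $0\le q\le1$, define

$$\chi_q(\mathcal N,\rho)=\mathbb E\,\eta\big(\mathcal N(q\,gg^\dagger+(1-q)\rho)\big)-\mathbb E\,\eta\big(\mathcal N(gg^\dagger)\big).$$

The quantity $\chi(\mathcal N,\rho):=\chi_0(\mathcal N,\rho)$ is the Holevo information of $\mathcal N$ on the Scrooge ensemble of $\rho$ [13]. When $\rho$ is maximally mixed, this is the Haar ensemble. Concavity gives $\chi_q\ge(1-q)\chi$.

In this paper, we first construct PPT states with a large imbalance between their conditional entropies. We then use them to show that

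$$Q^{FHA}(\mathcal N)\ge\chi-2\log(1+\chi)-1$$

for every channel and every $\rho$. The construction also gives positive FHA capacity to every channel for which no pure input produces an output with the full output support. Finally, we show that the lower bound is optimal up to $O(\log\log d)$ for erasure and depolarizing channels. We also show that FHA codes are strictly weaker than PPTp codes for every erasure channel with $0<p<1$.

## II. PPT states with small conditional entropy

We use the following standard facts about Gaussian states [14], [15], with the vacuum covariance matrix equal to the identity.

- A centred Gaussian state is determined by its symmetrized second moments. Transposing a mode $v$ in the Fock basis exchanges $v$ and $v^\dagger$ in these moments.
- The symplectic eigenvalues $\nu_j$ of a covariance matrix $\Sigma$ are at least its smallest eigenvalue, and their product is $\sqrt{\det\Sigma}$.
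- If all $\nu_j\to\infty$, the entropy is $\sum_j\log(e\nu_j/2)+o(1)$.

Bound entangled Gaussian states with two modes per party go back to Werner and Wolf [15], and were used for superactivation in [8]. We need a family with the following special properties.

**Proposition 1.** For $\epsilon,T>0$ there is a Gaussian state $\gamma_{RCV}$, where $R$ and $C$ are single modes and $V$ consists of two modes, such that:

1. $\gamma$ is PPT across $RC:V$.
2. $\gamma$ is separable across $C:RV$.
3. $\gamma_{CV}=\int\theta_z\otimes\xi_z\,P(dz)$, where $P$ is a probability measure, each $\xi_z$ is a state, and $\theta_z$ is the thermal state of mean photon number $\epsilon$ displaced by $z$.
4. For fixed $\epsilon$, $H(RC|V)_\gamma\to2\log(1+\epsilon)$ as $T\to\infty$.

**Proof.** Put $s=\sqrt\epsilon$ and $c=\sqrt{1+\epsilon}$. For $j=1,2$, let the modes $(m_j,v_j)$ be in a two-mode squeezed vacuum with real Fock coefficients and mean photon number $T$ per mode. Let $\alpha$ and $\beta$ be vacuum modes. Apply three two-mode squeezing unitaries in succession:

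$$\begin{aligned}
r&=c\alpha+sm_1^\dagger, & u&=cm_1+s\alpha^\dagger,\\
\mu&=(cm_2+u^\dagger)/s, & e_1&=(cu+m_2^\dagger)/s,\\
x&=c\beta+s\mu^\dagger, & e_2&=c\mu+s\beta^\dagger.
\end{aligned}$$

Each line is canonical because $c^2-s^2=1$. The six modes $r,x,v_1,v_2,e_1,e_2$ are therefore in a pure Gaussian state. Let $\gamma$ be its marginal on $R=r$, $C=x$ and $V=(v_1,v_2)$. Explicitly,

$$r=c\alpha+sm_1^\dagger,\qquad x=(c\beta+s\alpha^\dagger)+c(m_1+m_2^\dagger).\tag{3}$$

*Property 1.* Take three vacuum modes $\alpha_1,\alpha_2,\beta$ and set

$$\tilde r=(\alpha_1+s\beta^\dagger)+sm_1,\qquad \tilde x=(c\beta+s\alpha_2^\dagger)+c(m_1^\dagger+m_2).$$

Then $[\tilde r,\tilde r^\dagger]=[\tilde x,\tilde x^\dagger]=1$, $[\tilde r,\tilde x]=-sc+sc=0$ and $[\tilde r,\tilde x^\dagger]=0$. Hence $\tilde r,\tilde x,v_1,v_2$ are four modes in a Gaussian state.

Write $n_1,n_2$ for the vacuum parts of $r,x$, or of $\tilde r,\tilde x$. In both cases

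$$\langle\{n_1,n_1^\dagger\}\rangle=c^2,\qquad\langle\{n_2,n_2^\dagger\}\rangle=c^2+s^2,\qquad\langle\{n_1,n_2\}\rangle=cs,$$

and all other symmetrized second moments, apart from conjugates of these, vanish. The remaining parts of $r,x$ and $\tilde r,\tilde x$ differ by $m_j\leftrightarrow m_j^\dagger$. The symmetrized moments of $(m_j,v_j)$ are invariant under the joint exchange $m_j\leftrightarrow m_j^\dagger$, $v_j\leftrightarrow v_j^\dagger$.

So $(\tilde r,\tilde x,v_1,v_2)$ has the same symmetrized moments as $(r,x,v_1^\dagger,v_2^\dagger)$. Its state is thus $\gamma^{T_V}$, which is therefore positive.

*Property 2.* The mode $x$ is the output of the channel $\mu\mapsto c\beta+s\mu^\dagger$, and $\mu$ is a mode distinct from $r,v_1,v_2$. This channel can be realized by heterodyning $\mu$, with outcome $z$, and preparing the coherent state $|s\bar z\rangle$. It is therefore entanglement breaking.

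*Property 3.* The operator $c(m_1+m_2^\dagger)$ in (3) commutes with its adjoint. Measuring it gives an outcome $z$, with some law $P$, and leaves $V$ in a state $\xi_z$. The other term, $c\beta+s\alpha^\dagger$, is an independent mode in the thermal state of mean photon number $s^2=\epsilon$. Hence the two sides of Property 3 have the same characteristic function.

*Property 4.* By purity, $H(RCV)$ is the entropy of $(e_1,e_2)$. Substitution gives

$$\begin{pmatrix}e_1\\ e_2^\dagger\end{pmatrix}=\frac1s\begin{pmatrix}c^2&1\\ c^2&c^2\end{pmatrix}\begin{pmatrix}m_1\\ m_2^\dagger\end{pmatrix}+\begin{pmatrix}c\alpha^\dagger\\ c\alpha^\dagger+s\beta\end{pmatrix}.$$

The coefficient matrix, including the factor $1/s$, has determinant $c^2$. So the covariance matrix of $(e_1,e_2)$ is $(2T+1)\Lambda\Lambda^{\mathsf T}+\Sigma_0$, where $\Lambda$ and $\Sigma_0\ge0$ do not depend on $T$ and $|\det\Lambda|=c^4$.

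Both symplectic eigenvalues tend to infinity, and their product is $(2T+1)^2c^4(1+o(1))$. Both symplectic eigenvalues of $V$ equal $2T+1$. Hence $H(RCV)-H(V)\to\log c^4$. ∎

For small $\epsilon$, Property 3 makes $H(C|V)$ at least of order $\epsilon\log(1/\epsilon)$, while $H(RC|V)$ can be of order $\epsilon$. Logarithmic singularities of this kind were used to prove positivity and nonadditivity of quantum capacity in [16]. Here we take about $1/\epsilon$ copies, so that $H(RC|V)$ stays bounded while the thermal noise spreads over arbitrarily many dimensions.

Let $\lambda_1(\tau)\ge\lambda_2(\tau)\ge\cdots$ denote the eigenvalues of a state $\tau$.

**Proposition 2.** For $0<q<1$ and $\delta>0$ there is a finite-dimensional state $\sigma_{RCV}$ such that:

1. $\sigma$ is PPT across $RC:V$.
2. $\sigma$ is separable across $C:RV$.
3. $\sigma_{CV}=\int\tau_z\otimes\xi_z\,P(dz)$ for states $\tau_z,\xi_z$ and a probability measure $P$. With probability at least $1-\delta$, both $|\lambda_1(\tau_z)-q|\le\delta$ and $\lambda_2(\tau_z)\le\delta$.
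4. $H(RC|V)_\sigma\le2\log(1/q)+\delta$.

**Proof.** Choose $n$ so large that $\epsilon:=q^{-1/n}-1<\delta$. By Proposition 1 we can then choose $T$ with $nH(RC|V)_\gamma<2\log(1/q)+\delta$. Every state $\theta_{z_1}\otimes\cdots\otimes\theta_{z_n}$ has

$$\lambda_1=(1+\epsilon)^{-n}=q,\qquad\lambda_2=\frac{q\epsilon}{1+\epsilon}<\delta.$$

Let $\Pi_k$ project onto at most $k$ photons in one mode. Apply to every mode of $\gamma^{\otimes n}$ the channel

$$X\mapsto\Pi_kX\Pi_k+\operatorname{Tr}[(1-\Pi_k)X]\,|0\rangle\langle0|.$$

These channels are local, so they preserve Properties 1 and 2 and the integral form in Property 3. They do not increase the mean photon number, and their outputs converge to their inputs in trace norm as $k\to\infty$.

Entropy is continuous on states of bounded mean photon number [17], so Property 4 holds for large $k$. For each $z=(z_1,\dots,z_n)$, the two largest eigenvalues of the truncated state converge to the values above. Pointwise convergence implies convergence in probability, so Property 3 also holds for large $k$. ∎

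## III. A general lower bound of assisted quantum capacity

We now feed the system $C$ into an arbitrary channel through a random filter.

**Theorem 3.** For every channel $\mathcal N:A\to B$, every state $\rho$ on $A$ and every $0<q<1$,

$$Q^{FHA}(\mathcal N)\ge\sup_{\mathcal M\ \mathrm{PPT}}I_c(\mathcal N\otimes\mathcal M)\ge\chi_q(\mathcal N,\rho)-2\log(1/q).\tag{4}$$

Consequently, with $\chi=\chi(\mathcal N,\rho)$,

$$Q^{FHA}(\mathcal N)\ge\chi-2\log(1+\chi)-1.\tag{5}$$

**Proof.** Take $\sigma$ from Proposition 2. Let $G:C\to A$ be a random matrix whose columns are independent copies of $g$. Lemma 4 below gives a PPT channel $\mathcal M$ with

$$I_c(\mathcal N\otimes\mathcal M)\ge\mathbb E_{z,G}\,\eta\big(\mathcal N(G\tau_zG^\dagger)\big)-\mathbb E\,\eta\big(\mathcal N(gg^\dagger)\big)-2\log(1/q)-\delta.\tag{6}$$

The law of $G$ is invariant under right multiplication by unitaries. Given $z$, the matrix $G\tau_zG^\dagger$ is therefore distributed as $\sum_i\lambda_ig_ig_i^\dagger$, where $\lambda_i=\lambda_i(\tau_z)$ and the $g_i$ are independent copies of $g$. Since $\mathbb E\|gg^\dagger-\rho\|_2^2=1$,

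$$\mathbb E\,\Big\|\sum_{i\ge2}\lambda_ig_ig_i^\dagger-(1-\lambda_1)\rho\Big\|_2^2=\sum_{i\ge2}\lambda_i^2\le\lambda_2.$$

By Property 3 of Proposition 2, $G\tau_zG^\dagger$ thus converges in distribution to $q\,gg^\dagger+(1-q)\rho$ as $\delta\to0$. All these matrices act on the fixed space $A$, and $\eta\circ\mathcal N$ is continuous and nonnegative. Fatou's lemma applied to (6) now gives (4).

For (5), we may assume $\chi>0$. Take $q=1/(1+\chi)$ and use $\chi_q\ge(1-q)\chi\ge\chi-1$. ∎

**Lemma 4.** Let $\sigma_{RCV}$ be PPT across $RC:V$ and separable across $C:RV$, with $\sigma_{CV}=\int\tau_z\otimes\xi_z\,P(dz)$. With $G$ as above, there is a PPT channel $\mathcal M$ such that

$$I_c(\mathcal N\otimes\mathcal M)\ge\mathbb E_{z,G}\,\eta\big(\mathcal N(G\tau_zG^\dagger)\big)-\mathbb E\,\eta\big(\mathcal N(gg^\dagger)\big)-H(RC|V)_\sigma.$$

**Proof.** Since $\mathbb E\,G^\dagger G=1_C$, the operators $G$ form an instrument on $C$ with classical outcome $G$. Apply this instrument and then $\mathcal N$.

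For a system $X$, let $H(X|G)$ be the expectation of $\eta$ of the unnormalized marginal on $X$, and put $H(X|YG)=H(XY|G)-H(Y|G)$. All these expectations are finite. The chain rule gives

$$-H(R|BVG)=H(B|VG)-H(R|VG)-H(B|RVG).\tag{7}$$

We bound the three terms on the right.

For each $G$, the marginal on $BV$ is $\int\mathcal N(G\tau_zG^\dagger)\otimes\xi_z\,P(dz)$. Concavity of conditional entropy gives

$$H(B|VG)\ge\mathbb E_{z,G}\,\eta\big(\mathcal N(G\tau_zG^\dagger)\big).\tag{8}$$

The marginal on $RV$ averages to $\sigma_{RV}$, so concavity also gives

$$H(R|VG)\le H(R|V)_\sigma.\tag{9}$$

For the last term we use separability, much as in additivity proofs for Hadamard channels [18]. Put $Z=RV$ and write $\sigma_{CZ}=\sum_kp_k\,\psi_k\otimes\varphi_k$ with $\psi_k,\varphi_k$ pure. Purify it as $\sum_k\sqrt{p_k}\,|\psi_k\rangle_C|\varphi_k\rangle_Z|k\rangle_E$, and dilate $\mathcal N$ to an isometry $A\to BF$. For each $G$ the state on $BFZE$ is pure, so

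$$H(B|ZG)=H(F|EG)+H(E|G)-H(Z|G).$$

Measuring $k$ on $E$ can only increase $H(F|EG)$. Given $k$, the input to $\mathcal N$ is the vector $G|\psi_k\rangle$, which is distributed as $g$. For a pure input, $B$ and $F$ have equal entropy. Hence

$$H(F|EG)\le\mathbb E\,\eta\big(\mathcal N(gg^\dagger)\big).$$

The channel that measures $k$ and prepares $\varphi_k$ maps $\sigma_{CE}$ to $\sigma_{CZ}$. Data processing for the Holevo information about $G$ therefore gives $H(Z)-H(Z|G)\le H(E)-H(E|G)$. Since $H(E)-H(Z)=H(C|Z)_\sigma$, we obtain

$$H(B|RVG)\le\mathbb E\,\eta\big(\mathcal N(gg^\dagger)\big)+H(C|RV)_\sigma.\tag{10}$$

Insert (8)–(10) into (7), and use $H(R|V)+H(C|RV)=H(RC|V)$. This bounds $-H(R|BVG)$ from below by the claimed expression.

Finally, $-H(R|BVG)$ is a weighted average of $I(R\rangle BV)_{\mathcal N(\omega_G)}$ over the normalized states $\omega_G\propto G\sigma G^\dagger$. Some $G$ attains at least the average. The state $\omega_G$ is PPT across $RA:V$, so (2) applies. ∎

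A first consequence is that a code of low fidelity already gives a reliable rate. The channel fidelity of a code is its entanglement fidelity on a maximally entangled input.

**Corollary 5.** Suppose $\mathcal N$ has an unassisted code of size $k$ with channel fidelity at least $F$, and let $L=F\log k$. Then

$$Q^{FHA}(\mathcal N)\ge L-2\log(1+L)-2.$$

**Proof.** We may assume $L>0$. Let $\mathcal N'$ be $\mathcal N$ composed with the encoder and decoder, so that $Q^{FHA}(\mathcal N)\ge Q^{FHA}(\mathcal N')$. For Haar-random $\psi$ and $\pi=1/k$,

$$\mathbb E\langle\psi|\mathcal N'(\psi)|\psi\rangle\ge\frac{kF+1}{k+1}\ge F,\qquad\mathbb E\langle\psi|\mathcal N'(\pi)|\psi\rangle=\frac1k.$$

Apply the test $\{\psi,1-\psi\}$ in $\chi(\mathcal N',\pi)=\mathbb E\,D(\mathcal N'(\psi)\|\mathcal N'(\pi))$. Data processing and joint convexity give $\chi(\mathcal N',\pi)\ge L-1$. Now use (4) with $q=1/(1+L)$. ∎

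The opposite limit $q\to1$ gives a criterion for activation in any dimension. Let $K$ be the span of the Kraus operators of $\mathcal N$, which is its non-commutative bipartite graph [3]. The support of $\mathcal N(\psi)$ is $K|\psi\rangle$. We write $KA$ for the span of all these supports.

**Corollary 6.** Let $\hat g=gg^\dagger/\|g\|^2$. If, for some $\rho$,

$$\chi(\mathcal N,\rho)+\mathbb E\,D\big(\mathcal N(\rho)\,\|\,\mathcal N(\hat g)\big)>2\log e,$$

then $Q^{FHA}(\mathcal N)>0$. In particular, $Q^{FHA}(\mathcal N)>0$ whenever $K|\psi\rangle\ne KA$ for every vector $|\psi\rangle$.

**Proof.** Put $X=q\,\mathcal N(gg^\dagger)$, $Y=(1-q)\mathcal N(\rho)$ and $\zeta=(X+Y)/\operatorname{Tr}(X+Y)$. Then

$$\eta(X+Y)-\eta(X)-\eta(Y)=\operatorname{Tr}X\cdot D(\mathcal N(\hat g)\|\zeta)+(1-q)\,D(\mathcal N(\rho)\|\zeta).$$

Dropping the first term on the right and averaging gives

$$\frac{\chi_q}{1-q}\ge\chi+\mathbb E\,D(\mathcal N(\rho)\|\zeta).$$

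As $q\to1$, we have $\zeta\to\mathcal N(\hat g)$ almost surely, and $2\log(1/q)/(1-q)\to2\log e$. By lower semicontinuity of $D$ and Fatou's lemma, the right side of (4) is positive for $q$ close to $1$.

For the last claim, take $\rho$ maximally mixed. Then $\mathcal N(\rho)$ has support $KA$, so the relative entropy in the hypothesis is infinite. ∎

**Example.** The Werner–Holevo channel $\mathcal W_d(X)=(1\operatorname{Tr}X-X^{\mathsf T})/(d-1)$ is antidegradable for $d\ge3$, so it has zero quantum capacity. PPTp codes nevertheless achieve a positive rate over it [2], [3]. Pure inputs give outputs of rank $d-1$, while $\dim KA=d$. By Corollary 6, a PPT side channel suffices for a positive rate with vanishing error. The corollary also applies to the qubit erasure channel for every erasure probability below $1$.

## IV. Comparison with upper bounds

The erasure and depolarizing channels on $\mathbb C^d$ are

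$$\mathcal E_{p,d}(X)=(1-p)X\oplus p\operatorname{Tr}X,\qquad\mathcal D_{p,d}(X)=(1-p)X+p\operatorname{Tr}X\cdot\frac1d.$$

The unassisted capacity of $\mathcal E_{p,d}$ is $\max\{0,1-2p\}\log d$. With two-way classical communication it is $(1-p)\log d$ [19]. PPTp codes achieve the latter rate, since they can distill the Choi state and then teleport [2].

**Theorem 7.** Let $d\ge2$, $0<p<1$ and $L=(1-p)\log d$. Then

$$L-2\log(1+L)-2\le Q^{FHA}(\mathcal D_{p,d})\le Q^{FHA}(\mathcal E_{p,d})<L\le Q^{PPTp}(\mathcal E_{p,d}).$$

**Proof.** The first inequality is Corollary 5 for the trivial code. The second holds because $\mathcal D_{p,d}$ is a postprocessing of $\mathcal E_{p,d}$. The last was noted above. It remains to prove the strict inequality.

Put $t=1-p$ and $\ell=\log d$. By (1), it suffices to consider states $\sigma_{RA_1\cdots A_nV}$ that are PPT across $RA_1\cdots A_n:V$, with each $A_j$ sent through $\mathcal E_{p,d}$. A PPT state has nonnegative conditional entropy, by the reduction criterion [20]. It remains PPT if the sender discards systems, or measures them and gives the outcomes to the receiver.

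Let $U$ be the random set of unerased positions. The coherent information equals $n(t\ell-a-b)$, where

$$a=\frac1n\mathbb E\big[|U|\ell-H(A_U|V)\big]\ge0,\qquad b=\frac1n\mathbb E\,H(RA_U|V)\ge0.$$

We bound $a+b$ from below, uniformly in $n$ and $\sigma$.

Put $Z_j=RVA_{U\setminus\{j\}}$, and let $\mathbb E'$ denote the average over $U$ and a uniformly random position $j$. The chain rule, strong subadditivity and $H(R|V)\ge0$ give $H(RA_U|V)\ge\sum_{j\in U}H(A_j|Z_j)$. The event $j\in U$ is independent of $U\setminus\{j\}$, so

$$b\ge t\,\mathbb E'H(A_j|Z_j).\tag{11}$$

Fix an informationally complete measurement $\mathcal Y$ on $\mathbb C^d$ with $k$ effects of equal trace. It has a linear left inverse, whose diamond norm we denote by $1/\kappa$. Thus $\kappa>0$ depends only on $d$.

Let $w=\min\{t,p\}$. Choose a set $W$ disjoint from $U$, so that each position independently lies in $U$ with probability $t$ and in $W$ with probability $w$. Measure the systems in $W$ with $\mathcal Y$, obtaining outcomes $Y_W$. Then

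$$0\le H(RA_U|VY_W)=H(RA_U|V)+H(Y_W|RVA_U)-H(Y_W|V).$$

Subadditivity of conditional entropy turns this into

$$H(RA_U|V)+\big[|W|\log k-H(Y_W|V)\big]\ge\sum_{j\in W}\big[\log k-H(Y_j|Z_j)\big].$$

By data processing, the bracket on the left is at most $|W|\ell-H(A_W|V)$. This last quantity increases with $W$, and $w\le t$, so its expectation is at most $na$. Averaging gives

$$a+b\ge w\,\mathbb E'\big[\log k-H(Y_j|Z_j)\big]\ge2w\kappa^2\,\mathbb E'\Delta_j^2,\tag{12}$$

where $\Delta_j=\frac12\|\sigma_{A_jZ_j}-\frac1d\otimes\sigma_{Z_j}\|_1$ and the second step is Pinsker's inequality.

The continuity bound for conditional entropy [17], with $h$ the binary entropy, gives

$$\ell-H(A_j|Z_j)\le2\ell\Delta_j+(1+\Delta_j)\,h\Big(\frac{\Delta_j}{1+\Delta_j}\Big)\le4\ell\sqrt{\Delta_j}.$$

If $b\le t\ell/2$, then (11) forces $\mathbb E'\sqrt{\Delta_j}\ge1/8$, and hence $\mathbb E'\Delta_j^2\ge8^{-4}$. Together with (12), this shows that in all cases

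$$a+b\ge\min\{t\ell/2,\ w\kappa^2/2048\}>0.\qquad∎$$

**Remark.** For comparison, $Q_\Gamma(\mathcal E_{p,d})=\log((1-p)d+p)$, which is $\log d-O(1)$ for fixed $p<1$. Theorem 7 shows that the true coefficient of $\log d$ is $1-p$. It also shows that the Rains bound $(1-p)\log d$ is never attained by FHA codes when $0<p<1$.

We can now answer the opening question for the Smith–Yard type of pair.

**Theorem 8.** Let $s(d)$ be the supremum of $Q(\mathcal N\otimes\mathcal M)$ over antidegradable channels $\mathcal N$ of input dimension $d\ge2$ and all PPT channels $\mathcal M$. For every such pair $Q(\mathcal N)=Q(\mathcal M)=0$, and

$$\tfrac12\log d-2\log\big(1+\tfrac12\log d\big)-2\le s(d)\le\tfrac12\log d.$$

**Proof.** Both classes of channels have zero quantum capacity [1]. The lower bound is Theorem 7 for the antidegradable channel $\mathcal E_{1/2,d}$.

For the upper bound we use a theorem of Lami [21, Theorem 2]: the entanglement distillable from a state $\omega_{XY}$ by PPT operations is at most its squashed entanglement, and hence at most $\frac12I(X:Y)_\omega$.

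Take a pure input $\psi_{RA^nS}$ and let $\omega=\mathcal N^{\otimes n}(\psi)$, split as $RS:B^n$. Sending $S$ through $\mathcal M$ is a PPT operation. The hashing protocol [22] then distills at rate $I(R\rangle B^nV)$. Therefore

$$I(R\rangle B^nV)\le\tfrac12I(RS:B^n)_\omega.$$

Let $E^n$ be the environment of $\mathcal N^{\otimes n}$. Antidegradability gives $I(RS:B^n)\le I(RS:E^n)$. These two mutual informations sum to $2H(RS)=2H(A^n)_\psi\le2n\log d$. So $I(RS:B^n)\le n\log d$, and (1) completes the proof. ∎

## V. Conclusions

A PPT side channel converts the Holevo information of the Haar ensemble, or of any Scrooge ensemble, into quantum capacity with only a logarithmic loss. This determines the FHA capacities of erasure and depolarizing channels up to $O(\log\log d)$. To the same accuracy, it determines the largest superactivation of an antidegradable channel by a PPT channel. In every fixed dimension, FHA codes remain strictly weaker than PPTp codes over the erasure channel with $0<p<1$.

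We have not determined the exact FHA capacity at fixed $d$, nor whether the $\log\log d$ loss is necessary. Our argument also gives no useful bound on the dimension of the side channel. It would be interesting to find the optimal rate when that dimension is restricted as well.
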